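\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}

\title{Short Proofs for Sampling Ex-Post Group-Fair Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized ranking is ex-post group-fair if each of its outcomes respects given bounds on how many of the top $k$ ranks go to each of $\ell$ groups. Gorantla, Deshpande and Louis showed that three axioms single out one distribution $\cD$ over such rankings, and that $\cD$ can be sampled by rounding random points of a polytope. We give short proofs of both theorems. Uniqueness follows from linearity of expectation: the axioms force the ranks to be filled by sampling without replacement.

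For the sampling theorem, one pair of inclusions replaces five geometric lemmas, and a three-step rejection sampler replaces the random walk. Their algorithm then becomes exact, and each oracle call takes expected time $O(\ell^{1.5}+\ell\log k)$ in place of $O^*(k^2\ell^2)$.
\end{abstract}

\section{Introduction}

Rankings decide who is interviewed, admitted or offered credit, and the scores behind them may not be comparable across demographic groups. One response is to trust only the order within each group and to merge the group-wise lists at random, subject to lower and upper bounds on each group's share. One must then say which random merge to use, and how to sample it.

\citet{GDL} answer these questions with two theorems. Their uniqueness theorem (Theorem 3.4 there\footnote{Numbers refer to the full version, arXiv:2203.00887. The notation $O^*$ hides logarithmic factors and the dependence on the error.}) is proved by strong induction on the longest common prefix of two rankings, matching two auxiliary families of rankings at each step. Their sampling theorem (Theorem 4.2 there) is proved through five lemmas on balls, cubes and rescaled polytopes. It also relies on the Gaussian cooling algorithm of \citet{CV}, whose analysis takes a long paper.

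We prove both theorems from the definitions. For the first, we observe that after any prefix a group is equally likely to appear at each remaining rank. The sum of these probabilities is known, so each of them is known. For the second, we observe that rounding cannot cross an integer bound. Hence the accepted region lies between the polytope and a slightly larger copy of it. The polytope is a slice of a box, so we can sample it without a Markov chain. Our only outside ingredients are two textbook facts about densities on the line, used to bound the running time of this last step.

Section~\ref{sec:related} describes earlier work and the ideas we borrow. Section~\ref{sec:fair} states the axioms and proves uniqueness (Theorem~\ref{thm:unique}). Section~\ref{sec:sampling}, which can be read independently, proves the sampling theorem (Theorem~\ref{thm:sample} and Corollary~\ref{cor:sample}) and repairs a gap in its original error analysis. Section~\ref{sec:conclusion} lists limitations and open questions.

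\section{Related Work}\label{sec:related}

The model, the axioms and Algorithm~\ref{alg:round} are due to \citet{GDL}, as is the observation that the rounding cells are translates of each other. Their algorithm adapts the scheme of \citet{KV}: enlarge the polytope, sample, round and reject. \citet{GBDL} build on their sampling framework for learning to rank. We know of no earlier proof of either theorem other than the original one.

\citet{GDL} also give an exact $O(k^2\ell)$ dynamic program. The content of their sampling theorem is therefore a guarantee for the rounding algorithm in particular. For this reason we analyze that same algorithm, with the same center, dilation and rounding rule.

Our uniqueness proof draws on the theory of exchangeability. The symmetry in Axiom~\ref{ax:rank} is one of the conditions by which \citet{FLR} characterize exchangeable sequences. Its marginal form says that the sequence is \emph{conditionally identically distributed} \citep{Kal,BPR}. The passage from adjacent positions to all later positions is standard there; see conditions (1) and (5) of \citet{BPR}. That property does not imply exchangeability in general. It does here because the group counts are fixed.

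Our oracle combines two known devices. Tilting independent variables so that their expected sum hits a target is the principle of Boltzmann sampling \citep{DFLS}. Solving for the last variable and correcting by rejection is the \emph{deterministic second half} method of \citet{AD} and \citet[Example 4.2]{DeS}. We bound its acceptance probability by the standard comparison of a log-concave density with its entropy; see \citet{BM} for inequalities of this kind.

\section{Group-Fair Rankings}\label{sec:fair}

The items are partitioned into $\ell$ groups, each with a given \emph{in-group ranking}. A \emph{ranking} places $k$ distinct items at ranks $1,\dots,k$. We are given integers $0\le L_j\le U_j\le k$ with $\sum_jL_j\le k\le\sum_jU_j$, and group $j$ has at least $U_j$ items.

The \emph{group assignment} of a ranking is the vector $y\in[\ell]^k$, where $y_i$ is the group at rank $i$. Its \emph{group representation} is the vector $x$ with $x_j=|\{i:y_i=j\}|$. We call $x$ \emph{group-fair} if $L_j\le x_j\le U_j$ for all $j$. For a random ranking we write $\bY$ and $\bX$ for these vectors.

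\subsection{The Axioms and Their Unique Solution}

\begin{axiom}[In-group consistency]\label{ax:in}
Every sampled ranking orders the items of each group as its in-group ranking does.
\end{axiom}

Unselected items count as coming after all selected ones. Thus, as in \citet{GDL}, the group assignment determines the ranking.

\begin{axiom}[Representation fairness]\label{ax:rep}
$\bX$ is uniform on the group-fair representations.
\end{axiom}

\begin{axiom}[Ranking fairness]\label{ax:rank}
For all $j,j'\in[\ell]$ and $1\le t<k$,
\[
\Pr[Y_t=j,\,Y_{t+1}=j'\mid Y_1,\dots,Y_{t-1},\bX]
=\Pr[Y_t=j',\,Y_{t+1}=j\mid Y_1,\dots,Y_{t-1},\bX].
\]
\end{axiom}

\begin{theorem}[Theorem 3.4 of \citealp{GDL}]\label{thm:unique}
Exactly one distribution satisfies the three axioms. It is the distribution $\cD$ generated as follows.
\begin{enumerate}
\item Choose a group-fair representation $x$ uniformly.
\item Choose $y$ uniformly among the group assignments with representation $x$.
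\item Fill the ranks given to each group $j$ with its first $x_j$ items, in order.
\end{enumerate}
\end{theorem}

\begin{proof}
Axioms~\ref{ax:in} and~\ref{ax:rep} restate Steps 3 and 1. Step 2 implies Axiom~\ref{ax:rank}, since exchanging $y_t$ and $y_{t+1}$ preserves both the representation and the first $t-1$ entries. It remains to derive Step 2 from Axiom~\ref{ax:rank}.

Fix a group $j$ and an event $E=\{\bX=x,\,Y_1=y_1,\dots,Y_i=y_i\}$ of positive probability, where $0\le i<k$. For $i<t<k$, sum Axiom~\ref{ax:rank} over $j'$ and average over $Y_{i+1},\dots,Y_{t-1}$ given $E$. This gives $\Pr[Y_t=j\mid E]=\Pr[Y_{t+1}=j\mid E]$. On $E$, group $j$ occupies exactly $r_j=x_j-|\{s\le i:y_s=j\}|$ of the last $k-i$ ranks. By linearity of expectation,
\begin{equation}\label{eq:urn}
(k-i)\Pr[Y_{i+1}=j\mid E]=\sum_{t=i+1}^k\Pr[Y_t=j\mid E]=r_j .
\end{equation}
So, given $\bX=x$, the entries of $\bY$ are drawn without replacement from an urn holding $x_j$ copies of each $j$. By the chain rule, every $y$ with representation $x$ has conditional probability $x_1!\cdots x_\ell!/k!$. This is Step 2.
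\end{proof}

The proof uses only that $Y_t$ and $Y_{t+1}$ have the same conditional marginals, so this weaker-looking requirement can replace Axiom~\ref{ax:rank}. The case $i=0$ also gives $\Pr[Y_t=j]=\E[X_j]/k\in[L_j/k,\,U_j/k]$ at every rank $t$.

Step 2 is a random shuffle and Step 3 is deterministic, so we turn to Step 1.

\section{Sampling a Group-Fair Representation}\label{sec:sampling}

The group-fair representations are the integer points of
\[
K=\Big\{z\in\R^\ell:\ \sum_jz_j=k,\ \ L_j\le z_j\le U_j\ \text{ for all } j\Big\}.
\]
The slack in the constraints is measured by
\[
\Delta=\left\lfloor\min\left\{\frac{k-\sum_jL_j}{\ell},\ \frac{\sum_jU_j-k}{\ell},\ \min_j\frac{U_j-L_j}{2}\right\}\right\rfloor .
\]
We assume $\ell\ge2$, since otherwise $K$ is a point, and $\Delta\ge1$, since otherwise the algorithm is undefined. Real arithmetic, comparisons, rounding, $\exp$, $\log$ and uniform draws from $[0,1]$ have unit cost.

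\subsection{Sampling by Rounding}

Algorithm~\ref{alg:round} is Algorithm 2 of \citet{GDL}. We say that its oracle has \emph{error $\eta$} if the answers are independent draws from a distribution within total variation distance $\eta$ of the uniform distribution on $\lambda K'$.

\begin{algorithm}[ht]
\caption{Sampling an integer point of $K$}\label{alg:round}
\begin{enumerate}
\item Start from $x^*_j=L_j+\Delta$. Raise the coordinates in turn, each to at most $U_j-\Delta$, until they sum to $k$. Put $K'=K-x^*$ and $\lambda=1+\sqrt\ell/\Delta$.
\item Ask the oracle for a point $z\in\lambda K'$.
\item Let $m=\big|\sum_j\lfloor z_j\rfloor\big|$. Round the first $m$ coordinates of $z$ up and the others down, and call the result $\rho(z)$.
\item If $\rho(z)\in K'$, return $\rho(z)+x^*$. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sample}
Let $p=e^{-\ell\sqrt\ell/\Delta}$.
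\begin{enumerate}
\item[(a)] With any oracle of error $\eta<p$, Algorithm~\ref{alg:round} makes at most $1/(p-\eta)$ calls in expectation. Its output is within total variation distance $\eta/p$ of uniform on the integer points of $K$.
\item[(b)] There is an oracle of error $0$ that takes expected time $O(\ell^{1.5}+\ell\log k)$ per call.
\end{enumerate}
\end{theorem}

Taking $\eta=0$ gives an exactly uniform output after at most $1/p$ expected calls. Since $p\ge p^2-\delta$, this contains the original guarantee.

\begin{corollary}[Theorem 4.2 of \citealp{GDL}]\label{cor:sample}
Let $0\le\delta<e^{-2\ell\sqrt\ell/\Delta}$. With the oracle of part (b), the output of Algorithm~\ref{alg:round} is $\delta$-close to uniform, and the expected number of calls is at most $1/(e^{-2\ell\sqrt\ell/\Delta}-\delta)$. If $\Delta=\Omega(\ell^{1.5})$, the expected number of calls is $O(1)$. Each call takes expected time $O(k^2\ell^2)$.
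\end{corollary}

\subsubsection{Overview of the proof}

The accepted region $A$ is a union of congruent cells, one for each integer point of $K'$. We show that $K'\subseteq A\subseteq\lambda K'$, up to a null set. The second inclusion makes the output uniform, and the first makes acceptance likely. For the oracle, we use that $\prod_je^{\theta z_j}$ is constant on $K$ for every $\theta$. Thus $\theta$ can be tuned for speed with no effect on correctness.

\textbf{Comparison with \citet{GDL}.} Their proof passes through an inscribed Euclidean ball and cubes around lattice points, and certifies acceptance on the shrunken polytope $\lambda^{-1}K'$. Arguing one coordinate at a time removes all three objects. It also improves the acceptance bound from $p^2$ to $p$.

\subsubsection{Proof of Theorem~\ref{thm:sample}(a)}

\begin{proof}
By the definition of $\Delta$, we have $L_j+\Delta\le U_j-\Delta$ and $\sum_j(L_j+\Delta)\le k\le\sum_j(U_j-\Delta)$. So Step 1 ends at an integer point $x^*\in K$, and
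\[
K'=\{z\in H:\ -a_j\le z_j\le b_j\text{ for all }j\},\qquad H=\Big\{z\in\R^\ell:\sum_jz_j=0\Big\},
\]
with integers $a_j,b_j\ge\Delta$. We regard $\rho$ as a map on $H$ and measure volume in $H$.

Almost every $z\in H$ has no integer coordinate. For such $z$, the fractional parts sum to $m<\ell$ and the floors sum to $-m$, so $\rho(z)\in H$. Adding an integer point $x\in H$ to any $z\in H$ leaves $m$ unchanged, so $\rho(z+x)=\rho(z)+x$. Hence the cells $\rho^{-1}(x)$ of these points $x$ are disjoint translates of one another.

Let $A=\rho^{-1}(K')$. Then
\begin{equation}\label{eq:sandwich}
K'\subseteq A\subseteq\lambda K',
\end{equation}
where the first inclusion is up to a null set. It holds because rounding keeps $z_j$ between the integers $-a_j$ and $b_j$. The second holds because rounding moves $z_j$ by less than $1$, while $\lambda a_j\ge a_j+1$ and $\lambda b_j\ge b_j+1$.

Let $\mu$ be uniform on $\lambda K'$. By \eqref{eq:sandwich}, $\rho$ maps $\mu(\cdot\mid A)$ to the uniform distribution on the integer points of $K'$, and
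\[
\mu(A)\ge\lambda^{-(\ell-1)}\ge e^{-(\lambda-1)\ell}=p .
\]
The oracle's distribution $\nu$ therefore has $\nu(A)\ge p-\eta$, which bounds the expected number of calls. The accepted point has distribution $\nu(\cdot\mid A)$. For measurable $B\subseteq A$, put $q=\nu(B\mid A)$. The function $\mathbf 1_B-q\mathbf 1_A$ has $\nu$-mean zero and takes values in $[-q,1-q]$, an interval of length one. Hence $|\mu(B)-q\mu(A)|\le\eta$, and so $|\mu(B\mid A)-\nu(B\mid A)|\le\eta/p$. Letting $B$ range over unions of cells completes the proof.
\end{proof}

\begin{remark}
The inclusions need only $\lambda\ge1+1/\Delta$. With $\lambda=1+1/\Delta$ the same proof gives $p=e^{-\ell/\Delta}$, so $\Delta=\Omega(\ell)$ already suffices for $O(1)$ expected calls.
\end{remark}

\begin{remark}
The original proof uses only that the oracle has error $\delta$, and it omits the conditioning on $A$. That hypothesis alone does not give output error $\delta$. Take $\ell=2$, $k=4$, $L_j=1$ and $U_j=3$. Then $A$ consists of three cells, each of $\mu$-measure $1/(2+2\sqrt2)$. An oracle that moves mass $\delta$ from one cell to another has error $\delta$, but the output error is $(2+2\sqrt2)\delta/3>\delta$. Our exact oracle avoids the problem. By part (a), so does any oracle of error $\delta p$, within the same bound $1/(p-\delta p)\le1/(p^2-\delta)$ on the expected number of calls.
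\end{remark}

\subsection{An Exact Oracle}

For $\theta\in\R$, let $f_j$ be the probability density $e^{\theta t}/Z_j$ on $[L_j,U_j]$, extended by zero, where $Z_j=\int_{L_j}^{U_j}e^{\theta t}\,dt$. Let $M(\theta)$ be the sum of the means of $f_1,\dots,f_\ell$. Let $c_j=\max f_j$, and let $h$ maximize $U_h-L_h$. Since $1/c_j=\int_0^{U_j-L_j}e^{-|\theta|t}\,dt$, we have $c_j\ge c_h\ge|\theta|$.

\begin{algorithm}[ht]
\caption{Sampling a uniform point of $\lambda K'$}\label{alg:oracle}
\begin{enumerate}
\item By bisection on $[-1,1]$, find $\theta$ within $1/(k\ell)$ of a solution $\theta^*$ of $M(\theta^*)=k$.
\item Draw $z_j\sim f_j$ independently for $j\ne h$, and put $z_h=k-\sum_{j\ne h}z_j$.
\item With probability $f_h(z_h)/c_h$, return $\lambda(z-x^*)$. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

We use two classical facts. A convolution of log-concave densities on $\R$ is log-concave \citep{Pre}. A density $g$ on $\R$ with variance $\sigma^2$ has entropy $-\int g\log g\le\frac12\log(2\pi e\sigma^2)$ \citep[Theorem 8.6.5]{CT}.

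\begin{proof}[Proof of Theorem~\ref{thm:sample}(b)]
\textbf{The bisection.} Let $T_j$ be the distance of a draw from $f_j$ to $L_j$ if $\theta\le0$, and to $U_j$ if $\theta>0$. Its density on $[0,U_j-L_j]$ is $c_je^{-|\theta|t}\ge c_je^{-c_jt}$. Integrating from $0$ gives $\Pr[T_j>t]\le e^{-c_jt}$ for all $t\ge0$. Hence
\begin{equation}\label{eq:moments}
\E T_j\le1/c_j\qquad\text{and}\qquad\E T_j^2\le2/c_j^2\le 2/c_h^2 .
\end{equation}
At $\theta=\pm1$ we have $c_j\ge1$. Together with $\Delta\ge1$, this gives
\[
M(-1)\le\sum_j(L_j+1)\le k\le\sum_j(U_j-1)\le M(1).
\]
As $M$ is continuous and $\ell\le k$, Step 1 succeeds after $O(\log k)$ evaluations of $M$.

\textbf{Exactness.} In the coordinates $(z_j)_{j\ne h}$, the density of drawing and accepting $z$ is $\prod_{j=1}^\ell f_j(z_j)/c_h$. This is constant on $K$ and zero elsewhere, so the output is uniform on $\lambda K'$. Integrating, a round accepts with probability
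\begin{equation}\label{eq:alpha}
\alpha(\theta)=\frac{g(k)}{c_h}=\frac{V\,e^{\theta k}}{\max\{e^{\theta L_h},e^{\theta U_h}\}\prod_{j\ne h}Z_j},
\end{equation}
where $g=f_1*\dots*f_\ell$ and $V$ is the volume of $K$ in these coordinates.

\textbf{Running time.} At $\theta=\theta^*$, a variable $S$ with density $g$ has mean $k$. By \eqref{eq:moments}, its variance is $\sigma^2\le2\ell/c_h^2$. Since $g$ is log-concave, Jensen's inequality and the entropy bound give
\[
\log g(k)\ge\E\log g(S)\ge-\tfrac12\log(2\pi e\sigma^2).
\]
Thus $\alpha(\theta^*)\ge(4\pi e\ell)^{-1/2}$. The last expression in \eqref{eq:alpha} has $\ell+1$ factors that depend on $\theta$, each built from exponentials $e^{\theta t}$ with $0\le t\le k$. Moving $\theta$ by at most $1/(k\ell)$ changes each of them by a ratio of at most $e^{1/\ell}$. So $\alpha(\theta)\ge e^{-2}\alpha(\theta^*)\ge1/(45\sqrt\ell)$.

The mean and the inverse distribution function of each $f_j$ have closed forms. Hence a round, or an evaluation of $M$, costs $O(\ell)$. The expected total is $O(\ell^{1.5}+\ell\log k)$.
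\end{proof}

\begin{remark}
For a worst-case bound per call when $\delta>0$, stop after $\lceil45\sqrt\ell\,\log(1/(\delta p))\rceil$ failed rounds and return $0$. This oracle has error $\delta p$, which suffices by part (a). When $\Delta=\Omega(\ell^{1.5})$, it always runs in time $O^*(\ell^{1.5})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The uniqueness of $\cD$ comes down to the identity \eqref{eq:urn}, and the analysis of the rounding algorithm to the inclusions \eqref{eq:sandwich}. No result on sampling general convex bodies is needed.

Our running times count operations on real numbers. We have not studied finite precision or run experiments. Both arguments also use that the constraints concern only the whole top $k$. It would be interesting to find equally short arguments under constraints on several prefixes, where the ranks are no longer interchangeable and the polytope is no longer a slice of a box.

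\section*{Ethical Statement}

Our results show what the axioms imply and how to sample from the resulting distribution. Whether those axioms and bounds suit a given application is a separate question, which the proofs do not address.

\end{document}
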